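# Nonlocal Optimal Control of Degenerate Nonlinear Diffusions: Existence, Maximum Principle and a Portfolio Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aniţa and Di Persio proved a maximum principle for a linear, uniformly parabolic Fokker–Planck equation whose drift and diffusion depend on the convolution of a control with a Sobolev kernel. We remove both linearity and uniform parabolicity. The diffusion term is $\frac12\partial_{ij}(\kappa^2q_{ij}\beta(\rho))$, where $q$ is uniformly elliptic and the controlled scalar $\kappa$ may vanish. The function $\beta$ is $C^1$, Lipschitz and nondecreasing, with slope bounded below only at infinity. Porous medium nonlinearities are also admitted when $\kappa=1$ and the initial density is bounded. The drift is Lipschitz up to a term dominated by the diffusion, and the state costs are of class $H^1$.

Every optimal control satisfies a pointwise maximum principle with some weak solution of the degenerate adjoint equation, even if the control cost is nonconvex. Optimal controls exist if that cost is convex. In three cases the adjoint state is the vanishing viscosity limit and gives the exact first variation: uniformly parabolic equations, linear diffusion with vanishing volatility, and porous medium equations whose transport field has Lipschitz divergence.

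**MSC:** 49K20; 49J20; 35K65; 35Q84; 91G80; 93E20

## 1 Introduction

A control acting on a diffusion coefficient can often switch the diffusion off. An investor who holds no risky asset, for instance, has no volatility. Degeneracy also occurs in a population that disperses to avoid crowding, and there the equation for the density is nonlinear. We derive optimality conditions for such models when the control acts nonlocally.

The problem is
$$\underset{u\in\mathcal U}{\text{Minimize}}\quad J(u)=I(u)+I_0(u),\tag{P}$$
$$I(u)=\iint_QG\rho^u\,dx\,dt+\int_{\mathbb R^d}G_T\,\rho^u(T)\,dx,\qquad I_0(u)=\int_\omega h(x,u(x))\,dx .$$
Here $Q=(0,T)\times\mathbb R^d$, the set $\omega\subset\mathbb R^d$ is open, and $\mathcal U=\{u\in L^\infty(\omega):0\le u\le M_0\}$. The state $\rho^u$ solves
$$\partial_t\rho=A_u(\rho):=-\nabla\cdot\big(b^u\rho+c^uf(\rho)\big)+\tfrac12\partial_{ij}\big((\kappa^u)^2q^u_{ij}\,\beta(\rho)\big),\qquad\rho(0)=\rho_0.\tag{1.1}$$
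Repeated indices are summed. For a coefficient $g(t,x,s)$ we write $g^u(t,x)=g(t,x,(Su)(x))$, where
$$(Su)(x)=\int_\omega K(x-x')u(x')\,dx',\qquad 0\le K\in W^{1,\ell}(\mathbb R^d).$$
We take $1\le\ell<\infty$, with $\ell=1$ if $\omega$ is unbounded. Then $S:L^\infty(\omega)\to C_b^1(\mathbb R^d)$ is bounded, and $0\le Su\le M_1$ for some $M_1$ and all $u\in\mathcal U$. The coefficients are defined on $[0,T]\times\mathbb R^d\times[0,M_1]$.

Our hypotheses are the following, with constants $\gamma,L>0$.

**(H1)** The symmetric matrix $q$ and the scalar $\kappa$ are of class $C_b^2$, and $q\ge\gamma\,\mathrm{Id}$. The vector fields $b,c$ are bounded and Borel. The field $b$ is $C^1$ in $(x,s)$ with bounded derivatives. The field $c$ is continuous in $s$, and $|c|\le L|\kappa|$.

**(H2)** The functions $\beta,f\in C^1([0,\infty))$ vanish at $0$, and one of the following holds:

- (a) $0\le\beta'\le L$, $\ \liminf_{r\to\infty}\beta'(r)>0$, and $(f')^2\le L\beta'$;
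- (b) $\kappa\equiv1$, $\ \rho_0\in L^\infty$, $\ |f'|\le L\beta'$, and $L^{-1}r^{m-1}\le\beta'(r)\le Lr^{m-1}$ for some $m>1$.

**(H3)** $\rho_0$ is a probability density in $L^2(\mathbb R^d)$.

**(H4)** $G\in L^2(Q)$ and $G_T\in L^2(\mathbb R^d)$. The function $h:\omega\times[0,M_0]\to[0,\infty)$ is continuous, and $h(\cdot,0)\in L^1(\omega)$.

Under (H2)(a), $\kappa$ may vanish on any set and $\beta$ may be constant on intervals. The states can therefore be discontinuous.

We abbreviate $L^2(0,T;H^k(\mathbb R^d))$ to $L^2H^k$, and similarly for other spaces. Set
$$\mathcal Z=L^2(Q)\cap W^{1,2}H^{-2}\subset C([0,T];H^{-1}),\qquad\mathcal W=L^2H^2\cap W^{1,2}L^2\subset C([0,T];H^1).$$

**Definition.** A weak solution of (1.1) is a nonnegative $\rho\in\mathcal Z$ satisfying the equation in $L^2H^{-2}$ and the initial condition. Under (H2)(b) we also require $\rho$ to be bounded.

Section 2 shows that this solution exists, is unique, and is a narrowly continuous curve of probability densities. By the superposition principle [8, 15], these are the marginal densities of a weak solution $X^u$ of the McKean–Vlasov equation
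$$dX=\Big(b^u+c^u\frac{f(\rho)}\rho\Big)(t,X)\,dt+\Big(\kappa^u\sqrt{\frac{\beta(\rho)}\rho}\,(q^u)^{1/2}\Big)(t,X)\,dW .$$
Thus (P) is also the problem of minimizing $\mathbb E\big[\int_0^TG(t,X^u_t)\,dt+G_T(X^u_T)\big]+I_0(u)$.

The closest earlier work is that of Aniţa and Di Persio [4], who treat $\kappa=1$, $\beta(r)=f(r)=r$, $b=0$ and convex $h$. They prove their maximum principle for time-independent isotropic coefficients and state it for time-independent matrices. They also propose the extension to nonlinear equations with controlled diffusion. Their sequel [5] treats the Bessel kernel with $\omega=\mathbb R^d$. Its maximum principle again concerns a linear, uniformly parabolic, isotropic equation, with $d\le3$ and $\rho_0\in H^1$.

For nonlinear equations, Aniţa [3] obtains optimality conditions with a nonlocal control in the drift only. Di Persio and Kuchling [12] prove existence for a local control in a nondegenerate diffusion, and leave the maximum principle for future work. Free boundary problems controlled through sources or boundary data are studied in [7], and a different kind of degeneracy is considered in [2]. The classical stochastic maximum principle [13] needs no ellipticity. However, it requires smooth costs and does not allow coefficients that depend on the pointwise value of the density.

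Our main result, Theorem 3.1, extends the maximum principle to (1.1). The arguments of [4, 5] use a square integrable Hessian of the adjoint state and strong $L^2$ convergence of perturbed states. Neither estimate is available here. We use instead an exact identity for differences of costs, with an artificial viscosity slightly smaller than the square of the perturbation. A separation argument then produces one adjoint state for all perturbations. Theorem 3.2 identifies this state in three cases.

Several tools are classical. Monotonicity in $H^{-1}$ goes back to Brezis, and duality with difference quotients of $\beta$ comes from the uniqueness theory of filtration equations; see [16] for both. The $H^{-1}$ product adapted to $q$ appears in [12]. Rapid switching between controls is taken from relaxation theory [17]. Time averaging for forms that are monotone in time is an idea of J.-L. Lions; see also [14].

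Section 2 treats the state equation and existence, Section 3 the maximum principle, and Section 4 a portfolio model. Section 5 discusses the limits of the results.

## 2 Existence of an optimal control

Constants $C$ are independent of the control. We omit the superscript $u$ when it is fixed, and write $(\cdot,\cdot)$ for the $L^2$ product. Given measurable $a,e$ with $0\le a\le N$ and $|e|^2\le Na$, put
$$\mathcal L\varphi=(b^u+e)\cdot\nabla\varphi+\tfrac a2\,q^u:D^2\varphi .$$

**Lemma 2.1.** *The following hold, with constants depending on $a,e$ only through $N$.*

*(i) If $z\in\mathcal Z$, $z(0)=0$ and $\partial_tz-\mathcal L^*z=F$, then*
$$\|z(t)\|_{H^{-1}}^2+\int_0^t\|\sqrt a\,z\|_{L^2}^2\le C\int_0^t\min\big\{\|F\|_{H^{-2}}\|z\|_{L^2},\ \|F\|^2_{H^{-1}}\big\}.\tag{2.1}$$

*(ii) Let $\inf a>0$. For each $F\in L^2H^{-2}$ there is exactly one such $z$. If $G_T\in H^1$, the problem $\partial_tp+\mathcal Lp=-G$, $p(T)=G_T$, has exactly one solution in $\mathcal W$. It satisfies*
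$$\begin{aligned}&\|p\|_{L^\infty H^1}+\|\sqrt a\,q:D^2p\|_{L^2(Q)}+\sqrt{\inf a}\,\|p\|_{L^2H^2}\\&\qquad\le C\|G_T\|_{H^1}+C\min\big\{\|G\|_{L^2H^1},\|G/\sqrt a\|_{L^2(Q)}\big\},\end{aligned}\tag{2.2}$$
$$\iint_QGz+\langle z(T),G_T\rangle=\int_0^T\langle F,p\rangle\,dt.\tag{2.3}$$

*Proof.* Let $\Lambda=\Lambda_t=1-\frac12\nabla\cdot(q\nabla)$. Since $q$ is Lipschitz, $\Lambda:H^{k+2}\to H^k$ is an isomorphism for $k=0,-1$ and, by transposition, for $k=-2$. These bounds are uniform in $t$, and the time derivative $\dot\Lambda:H^1\to H^{-1}$ is bounded. For $\varphi\in H^2$, integration by parts gives
$$(b\cdot\nabla\varphi,\Lambda\varphi)=\int\Big[\varphi\,b\cdot\nabla\varphi+\tfrac12q_{ij}\,\partial_ib_k\,\partial_k\varphi\,\partial_j\varphi-\tfrac14\partial_k(b_kq_{ij})\,\partial_i\varphi\,\partial_j\varphi\Big].$$
Hence
$$|(b\cdot\nabla\varphi,\Lambda\varphi)|\le C\|\varphi\|_{H^1}^2.\tag{2.4}$$
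Also $|\mathcal L\varphi-b\cdot\nabla\varphi+a\Lambda\varphi|\le C\sqrt a\,(|\varphi|+|\nabla\varphi|)$ pointwise. Therefore
$$2(\mathcal L\varphi,\Lambda\varphi)\le C\|\varphi\|_{H^1}^2-\|\sqrt a\,\Lambda\varphi\|_{L^2}^2.\tag{2.5}$$

Put $\phi=\Lambda^{-1}z$. By density of smooth functions in $\mathcal Z$ and $\mathcal W$,
$$\begin{aligned}\tfrac d{dt}\langle z,\phi\rangle&=2(\mathcal L\phi,\Lambda\phi)+2\langle F,\phi\rangle-\langle\dot\Lambda\phi,\phi\rangle,\\-\tfrac d{dt}\langle\Lambda p,p\rangle&=2(\mathcal Lp,\Lambda p)+2(G,\Lambda p)-\langle\dot\Lambda p,p\rangle.\end{aligned}$$
We estimate $\langle F,\phi\rangle$ in the duality of $H^{-2}$ with $H^2$, or of $H^{-1}$ with $H^1$. We bound $(G,\Lambda p)$ by $C\|G\|_{H^1}\|p\|_{H^1}$, or by $\|G/\sqrt a\|_{L^2}\|\sqrt a\Lambda p\|_{L^2}$. Then (2.5) and Gronwall's lemma give (2.1) and (2.2).

If $\inf a>0$, these estimates control the full norms of $\mathcal Z$ and $\mathcal W$. They hold uniformly along the segment joining $(q,b,a,e)$ to $(\mathrm{Id},0,1,0)$, so the method of continuity gives solvability. Finally, (2.3) follows by differentiating $\langle z,p\rangle$. ∎

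Write $\beta[r,r']=\int_0^1\beta'(r+\theta(r'-r))\,d\theta$, and define $f[r,r']$ in the same way. Under (H2)(a), Jensen's inequality gives $f[r,r']^2\le L\beta[r,r']$. Consequently
$$\kappa^2|\beta(r')-\beta(r)|^2+|c|^2|f(r')-f(r)|^2\le C\kappa^2(\beta(r')-\beta(r))(r'-r).\tag{2.6}$$
Suppose that $\rho,\tilde\rho\in\mathcal Z$ are nonnegative and have the same initial value. Let $F=\partial_t(\tilde\rho-\rho)-A_u(\tilde\rho)+A_u(\rho)$. Applying (2.1) with $a=\kappa^2\beta[\rho,\tilde\rho]$ and $e=cf[\rho,\tilde\rho]$ yields
$$\|\tilde\rho-\rho\|^2_{L^\infty H^{-1}}+\iint_Q\kappa^2(\beta(\tilde\rho)-\beta(\rho))(\tilde\rho-\rho)\le C\|F\|_{L^2H^{-2}}\|\tilde\rho-\rho\|_{L^2(Q)}.\tag{2.7}$$

**Lemma 2.2.** *Assume (H1), (H2)(a) and (H3). Equation (1.1) has a unique weak solution. It is a narrowly continuous curve of probability densities, belongs to $W^{1,2}H^{-1}$, and satisfies*
$$\sup_t\|\rho^u(t)\|_{L^2}+\|\kappa^u\beta(\rho^u)\|_{L^2H^1}\le C.\tag{2.8}$$

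*Proof.* Uniqueness follows from (2.7). For existence, replace $\kappa^2$ by $\kappa_\delta^2=\kappa^2+\delta$ and $\beta$ by $\beta_\delta(r)=\beta(r)+\delta r$, where $0<\delta\le1$. Given $\bar\rho\ge0$, consider the linear problem
$$\partial_t\rho=\nabla\cdot\Big(\tfrac12\kappa_\delta^2\beta_\delta'(\bar\rho)\,q\nabla\rho+\Big[\tfrac12\operatorname{div}(\kappa_\delta^2q)\frac{\beta_\delta(\bar\rho)}{\bar\rho}-b-c\frac{f(\bar\rho)}{\bar\rho}\Big]\rho\Big),\qquad\rho(0)=\rho_0.$$
The quotients are extended continuously at $0$. By Lions' theorem the solution lies in a ball of $L^2H^1\cap W^{1,2}H^{-1}$ independent of $\bar\rho$. Testing with $\rho^-$ shows that it is nonnegative.

The nonnegative part of this ball is convex and, by the Aubin–Lions lemma, compact in $L^2(0,T;L^2_{\rm loc})$. The map $\bar\rho\mapsto\rho$ is continuous on it, by dominated convergence of the coefficients and linear uniqueness. The Schauder–Tychonoff theorem gives a fixed point $\rho_\delta$.

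For $\chi=\exp(-\epsilon\sqrt{1+|x|^2})$ we have $|\frac d{dt}\int\rho_\delta\chi|\le C\epsilon\int\rho_\delta\chi$. Letting $\epsilon\to0$ shows that $\int\rho_\delta(t)=1$.

Next test with $\beta_\delta(\rho_\delta)$, and let $j_\delta(r)=\int_0^r\beta_\delta$. We have $|\operatorname{div}(\kappa_\delta^2q)|+|c|\le C\kappa_\delta$. In the term containing $b$ we integrate by parts, using $\rho\nabla\beta_\delta(\rho)=\nabla(\rho\beta_\delta(\rho)-j_\delta(\rho))$. The result is
$$\frac d{dt}\int j_\delta(\rho_\delta)+\frac\gamma4\int\kappa_\delta^2|\nabla\beta_\delta(\rho_\delta)|^2\le C\int\rho_\delta^2 .$$
Since $j_\delta(r)\le Cr^2$ and $r^2\le C(j_\delta(r)+r)$, Gronwall's lemma bounds $\rho_\delta$ in $L^\infty L^2$ and $\kappa\beta_\delta(\rho_\delta)$ in $L^2H^1$, uniformly in $\delta$.

The residual $\partial_t\rho_\delta-A_u(\rho_\delta)$ is $O(\delta)$ in $L^2H^{-2}$. By (2.6) and (2.7), $\rho_\delta$ converges to some $\rho$ in $C([0,T];H^{-1})$, hence weakly in $L^2(Q)$, and $\kappa^2\beta(\rho_\delta)$ converges strongly in $L^2(Q)$. With $\beta$ extended as an odd function, $\rho\mapsto\kappa^2\beta(\rho)$ is maximal monotone on $L^2(Q)$. The strong limit is therefore $\kappa^2\beta(\rho)$. Now (2.6) shows that $\kappa\beta(\rho_\delta)\to\kappa\beta(\rho)$ and $cf(\rho_\delta)\to cf(\rho)$ in $L^2(Q)$.

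Thus $\rho$ solves (1.1) and satisfies (2.8). The equation then gives $\partial_t\rho\in L^2H^{-1}$. Mass is conserved by the argument used for $\rho_\delta$. Together with weak $L^2$ continuity, this implies narrow continuity. ∎

Under (H2)(b), replace $\beta$ and $f$ beyond a level $R\ge1$ by their tangent lines at $R$. The modified functions satisfy (H2)(a).

**Lemma 2.3.** *Assume (H1), (H2)(b) and (H3). The solutions of the modified equation are bounded independently of $u$ and $R$. For large $R$ they also satisfy $\rho^{(m+1)/2}\in L^2H^1$.*

*Proof.* We use an iteration of Alikakos type [1]. Write $\rho$ for $\rho_\delta$, and $\beta$ for the modified function plus $\delta r$. Uniformly in $R$ and $\delta$, we have $\beta(r)\asymp r\beta'(r)$ and $|f|\le L\beta$, and also $C^{-1}r\le\beta(r)\le Cr^m$ for $r\ge1$.

For fixed $R,\delta$, the function $\rho$ solves a linear uniformly parabolic equation in divergence form with bounded coefficients. It is therefore bounded, by the Gaussian estimates of [6]. So we may test with $k\rho^{k-1}$ for $k\ge2$. Put $\Psi(r)^2=r^{k-1}\beta(r)$. We use
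$$|\nabla\Psi(\rho)|^2\le Ck^2\rho^{k-2}\beta'(\rho)|\nabla\rho|^2,\qquad\beta^2/\beta'\le Cr\beta,\qquad r^k\le C\Psi(r)^2+r,$$
and integrate by parts in the term containing $b$. This gives
$$\frac d{dt}\int\rho^k+C^{-1}\|\nabla\Psi(\rho)\|_{L^2}^2\le Ck^2\big(\|\Psi(\rho)\|_{L^2}^2+1\big).$$

For $\lambda\ge1$ we have $\min\{\Psi(\rho),\Psi(\lambda)\}^2\le C\lambda^{k+m}\rho$. The Faber–Krahn inequality applied to $(\Psi(\rho)-\Psi(\lambda))_+$ then gives
$$\|\Psi(\rho)\|_{L^2}^2\le C|\{\rho>\lambda\}|^{2/d}\,\|\nabla\Psi(\rho)\|_{L^2}^2+C\lambda^{k+m}.$$
Let $\lambda_k=\max\{1,\|\rho_0\|_\infty,\sup_t\|\rho(t)\|_{L^k}\}$, and choose $\lambda=(C_1k^d)^{2/k}\lambda_{k/2}$. Chebyshev's inequality gives $|\{\rho>\lambda\}|\le(C_1k^d)^{-1}$. For $C_1$ large the gradient term is absorbed, and $\frac d{dt}\int\rho^k\le Ck^2\lambda^{k+m}$. Hence
$$\lambda_k\le(Ck)^{C/k}\lambda_{k/2}^{1+m/k}.$$
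Conservation of mass bounds $\lambda_1$, and iteration along $k=2^n$ bounds $\|\rho\|_\infty$.

When $R$ exceeds this bound, the estimate for $k=2$ bounds $\nabla\rho^{(m+1)/2}$ in $L^2(Q)$. Both bounds persist as $\delta\to0$. Indeed, strong convergence of $\beta(\rho_\delta)$ and strict monotonicity give a.e. convergence of $\rho_\delta$ along a subsequence. ∎

For large $R$, these solutions solve the original equation. Any two bounded solutions solve a common modified equation, and hence coincide. Under (H2)(b) we henceforth fix such an $R$ and use the modified functions, so that **(H2)(a) is always available**.

**Theorem 2.1.** *Assume (H1)–(H4). Then $I$ is sequentially weakly-$*$ continuous on $\mathcal U$. If $h(x,\cdot)$ is convex for every $x$, problem (P) has an optimal control.*

*Proof.* If $u_n\to u$ weakly-$*$, then $Su_n\to Su$ pointwise. Dominated convergence gives $A_{u_n}(\rho^u)-A_u(\rho^u)\to0$ in $L^2H^{-2}$. By (2.7) with the control $u_n$, we get $\rho^{u_n}\to\rho^u$ in $C([0,T];H^{-1})$. By (2.8), the states converge weakly in $L^2(Q)$ and their final values converge weakly in $L^2$. Thus $I(u_n)\to I(u)$.

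For convex $h$, the functional $I_0$ is weakly-$*$ lower semicontinuous. Since $\mathcal U$ is sequentially weakly-$*$ compact and $J(0)<\infty$, the infimum is attained. ∎

## 3 The maximum principle

We call (1.1) *uniformly parabolic* if $\inf\kappa^2>0$ and $\inf\beta'>0$. In addition to (H1)–(H4), assume:

**(H5)** The field $c$ is $C^1$ in $s$ with $\partial_sc$ bounded, and $G_T\in H^1$. Either (1.1) is uniformly parabolic, or $G\in L^2H^1$.

Fix $u\in\mathcal U$, evaluate all coefficients at $Su$, and put
$$\rho=\rho^u,\qquad a=\kappa^2\beta'(\rho),\qquad e=cf'(\rho).$$
The adjoint problem is
$$\partial_tp+(b+e)\cdot\nabla p+\tfrac a2\,q:D^2p=-G,\qquad p(T)=G_T.\tag{3.1}$$

**Definition.** A weak solution of (3.1) is a function $p\in L^\infty H^1\cap W^{1,2}L^2$ with $p(T)=G_T$, for which there is $\pi\in L^2(Q)$ such that
$$\partial_tp+(b+e)\cdot\nabla p+\sqrt a\,\pi=-G\quad\text{a.e.},\tag{3.2}$$
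$$\iint_Q\frac{\chi}{\sqrt a}\,\pi=-\frac12\iint_Q\partial_j(q_{ij}\chi)\,\partial_ip.\tag{3.3}$$
Identity (3.3) is required for every $\chi\in L^2H^1$ that vanishes a.e. on $\{a<\epsilon\}$ for some $\epsilon>0$.

Thus $\pi=\frac12\sqrt a\,q:D^2p$ weakly on $\{a>0\}$. Although this set need not be open, (3.3) determines $\pi$ on it. To see this, extend $\beta$ oddly and take $\chi=\varphi\,\Xi(\kappa,\kappa\beta(\rho))$. Here $\varphi\in C_c^\infty(Q)$, and $\Xi$ is any smooth function compactly supported in the open set $\{(k,k\beta(r)):k\ne0,\ \beta'(r)>0\}$.

Define
$$V=\rho\,\partial_sb+f(\rho)\,\partial_sc,\qquad M=\beta(\rho)\,\partial_s(\kappa^2q)=(2q\,\partial_s\kappa+\kappa\,\partial_sq)\,\kappa\beta(\rho).$$
By (2.8), $V\in L^2(Q)$ and $M\in L^2H^1$. For $p\in L^2H^1$ set
$$\Phi_p(x)=\iint_Q\Big[K(x'-x)V_i(t,x')-\frac12\frac\partial{\partial x'_j}\big(K(x'-x)M_{ij}(t,x')\big)\Big]\partial_ip(t,x')\,dx'\,dt.\tag{3.4}$$
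By Young's inequality, $p\mapsto\Phi_p$ is bounded and linear from $L^2H^1$ to $L^\ell(\mathbb R^d)$, and hence to $L^1(\omega)$.

**Theorem 3.1 (Maximum principle).** *Assume (H1)–(H5), and let $u^*$ be optimal for (P). There is a weak solution $p$ of (3.1), associated with $u=u^*$, such that*
$$u^*(x)\in\underset{w\in[0,M_0]}{\operatorname{arg\,min}}\ \big\{h(x,w)+w\,\Phi_p(x)\big\}\qquad\text{for a.e. }x\in\omega.\tag{3.5}$$

Let $p^\delta\in\mathcal W$ solve (3.1) with $a$ replaced by $a+\delta$.

**Theorem 3.2.** *Assume (H1)–(H5), let $u\in\mathcal U$, and suppose that one of the following holds:*

- *(A) equation (1.1) is uniformly parabolic;*
- *(B) $\beta(r)=r$;*
- *(C) (H2)(b) holds, and $\nabla\cdot b^u$ is Lipschitz in $x$, uniformly in $t$.*

*As $\delta\to0$, the functions $p^\delta$ converge weakly in $L^2H^1$ to a weak solution $p$ of (3.1), and*
$$\lim_{\varepsilon\downarrow0}\frac{I(u+\varepsilon(v-u))-I(u)}\varepsilon=\int_\omega\Phi_p\,(v-u)\,dx\qquad\text{for all }v\in\mathcal U.\tag{3.6}$$
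*If $u$ is optimal, (3.5) holds with this $p$. In cases (A) and (B), $p$ is the only weak solution of (3.1). In case (A), $p\in\mathcal W$.*

**Remark.** In case (A), integration by parts gives
$$\Phi_p(x)=\iint_QK(x'-x)\big[V\cdot\nabla p+\tfrac12M:D^2p\big](t,x')\,dx'\,dt .$$
Taking $\kappa=1$, $b=0$ and $\beta(r)=f(r)=r$ recovers [4, Theorem 3.1] and the matrix version stated there; their drift is our $c$. The Bessel kernel belongs to $W^{1,1}$, so the condition of [5] follows in every dimension. The Lipschitz condition in (C) holds if $b$ is $C_b^2$ in $(x,s)$ and either $b$ is independent of $s$ or $K\in W^{2,\ell}$.

For the proofs, call $(u_n,r_n,\delta_n)$ a *regularization at $u$* if:

- $u_n\in\mathcal U$ and $u_n\to u$ in $L^\infty(\omega)$;
- $r_n\ge0$ is measurable and $\beta(r_n)\to\beta(\rho)$ a.e. on $\{\kappa\ne0\}$;
- $0<\delta_n\le1$ and $\delta_n\to0$.

A subscript $n$ on $b,c,q,\kappa$ denotes evaluation at $Su_n$. Let $\mathcal L_n$ be the operator of Lemma 2.1 with control $u_n$ and
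$$a_n=\kappa_n^2\,\beta[\rho,r_n]+\delta_n,\qquad e_n=c_nf[\rho,r_n].$$
Let $p_n\in\mathcal W$ solve $\partial_tp_n+\mathcal L_np_n=-G$, $p_n(T)=G_T$, and put $\pi_n=\frac12\sqrt{a_n}\,q_n:D^2p_n$. By (2.2) and (H5), there is a constant $C_0$, independent of the regularization, such that
$$\|p_n\|_{L^\infty H^1}+\|\pi_n\|_{L^2(Q)}+\sqrt{\delta_n}\,\|p_n\|_{L^2H^2}\le C_0.\tag{3.7}$$

Let $\mathcal A$ be the set of weak solutions of (3.1) that admit a $\pi$ with $\|p\|_{L^\infty H^1}+\|\pi\|_{L^2(Q)}\le C_0$. The defining equations are affine in $(p,\pi)$, and (3.2) bounds $\partial_tp$. Hence $\mathcal A$ is convex and weakly compact in $L^2H^1$.

**Lemma 3.1.** *For every regularization, $(a_n,e_n)\to(a,e)$ a.e., and every weak limit point of $p_n$ in $L^2H^1$ belongs to $\mathcal A$.*

*Proof.* On $\{\kappa=0\}$, both $a_n$ and $e_n$ tend to zero. At almost every other point, $r_n$ is bounded because $\beta(r)\to\infty$. Any limit point $r'$ of $r_n$ satisfies $\beta(r')=\beta(\rho)$. If $r'\neq\rho$, then $\beta'=f'=0$ on the closed interval between them. In all cases $\beta[\rho,r']=\beta'(\rho)$ and $f[\rho,r']=f'(\rho)$. This proves the first assertion.

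By (3.7), we may extract $p_n\rightharpoonup p$ and $\pi_n\rightharpoonup\pi$. The equations bound $\partial_tp_n$ in $L^2(Q)$, and the coefficients converge boundedly a.e. We obtain (3.2), the terminal condition and the bound $C_0$.

For (3.3), observe that for each $\epsilon>0$,
$$\inf\{\beta[r,r']:\ r,r'\ge0,\ \beta'(r)\ge\epsilon\}>0.$$
Indeed, a sequence of pairs along which $\beta[r,r']\to0$ is bounded, since $\liminf_{r\to\infty}\beta'>0$. At a limit pair we would have $\beta[r,r']=0$ and $\beta'(r)\ge\epsilon$, which is impossible.

Since $\kappa_n\to\kappa$ uniformly, $a_n$ is therefore bounded away from zero on $\{a\ge\epsilon\}$, uniformly for large $n$. For admissible $\chi$, it follows that $\chi/\sqrt{a_n}\to\chi/\sqrt a$ in $L^2(Q)$. Also $q_n\chi\to q\chi$ in $L^2H^1$. We can thus pass to the limit in the identity (3.3) satisfied by $(a_n,q_n,p_n,\pi_n)$. ∎

**Lemma 3.2.** *Let $v\in\mathcal U$, $\varepsilon_n\downarrow0$ and $u_n=u+\varepsilon_n(v-u)$. Along a subsequence there is a regularization $(u_n,r_n,\delta_n)$ such that*
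$$\frac{I(u_n)-I(u)}{\varepsilon_n}=\int_\omega\Phi_{p_n}(v-u)\,dx+o(1).$$

*Proof.* Take $r_n=\rho^{u_n}$ and $F_n=A_{u_n}(\rho)-A_u(\rho)$. Since $F_n\to0$ in $L^2H^{-2}$, estimates (2.6)–(2.8) give $\kappa_n(\beta(r_n)-\beta(\rho))\to0$ in $L^2(Q)$. We pass to a subsequence converging a.e.

Let $B_n$ be the spatial mollification of $\beta(\rho)$ at scale $\sqrt{\varepsilon_n}$. Choose
$$\eta_n=\|\beta(\rho)-B_n\|_{L^2(Q)}+\varepsilon_n,\qquad\delta_n=\eta_n\varepsilon_n^2.$$
Then $\eta_n\to0$, and for large $n$ we have a regularization. The difference $Z_n=r_n-\rho$ satisfies
$$\partial_tZ_n-\mathcal L_n^*Z_n=F_n-\tfrac{\delta_n}2\,\partial_{ij}(q_{n,ij}Z_n).$$
Hence (2.3) gives the exact identity
$$I(u_n)-I(u)=\iint_Q\Big[V_n\cdot\nabla p_n+\tfrac12\big(M_n+\beta(\rho)D_n-\delta_nZ_nq_n\big):D^2p_n\Big],\tag{3.8}$$
where
$$\begin{aligned}V_n&=(b_n-b)\rho+(c_n-c)f(\rho),\\M_n&=\big[\kappa(q_n-q)+2(\kappa_n-\kappa)q_n\big]\kappa\beta(\rho),\\D_n&=(\kappa_n-\kappa)^2q_n.\end{aligned}$$

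By (2.8) and (3.7), the term containing $Z_n$ is at most $C\sqrt{\delta_n}=C\varepsilon_n\sqrt{\eta_n}$ in absolute value.

The matrix $D_n$ and its spatial gradient are bounded by $C\varepsilon_n^2$. Split $\beta(\rho)=B_n+(\beta(\rho)-B_n)$, and integrate by parts in the first summand only. This gives
$$\Big|\iint_Q\beta(\rho)D_n:D^2p_n\Big|\le C\varepsilon_n^2\big(\varepsilon_n^{-1/2}+\eta_n\delta_n^{-1/2}\big)=C\varepsilon_n\big(\sqrt{\varepsilon_n}+\sqrt{\eta_n}\big).$$
Both error terms are therefore $o(\varepsilon_n)$.

Let $\xi=S(v-u)\in C_b^1$. The bracket in $M_n$, divided by $\varepsilon_n$, converges boundedly and pointwise, together with its spatial gradient. Since $\kappa\beta(\rho)\in L^2H^1$, we get $M_n/\varepsilon_n\to\xi M$ strongly in $L^2H^1$. Likewise $V_n/\varepsilon_n\to\xi V$ strongly in $L^2(Q)$. As $p_n$ is bounded in $L^2H^1$, identity (3.8) becomes
$$\frac{I(u_n)-I(u)}{\varepsilon_n}=\iint_Q\big[\xi V_i-\tfrac12\partial_j(\xi M_{ij})\big]\partial_ip_n+o(1).$$
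Fubini's theorem completes the proof. ∎

*Proof of Theorem 3.1.* Take $u=u^*$. For $v\in\mathcal U$ with $I_0(v)<\infty$, put
$$\Gamma(p,v)=\int_\omega\Phi_p\,(v-u^*)\,dx+I_0(v)-I_0(u^*).$$
This is affine and weakly continuous in $p$. Fix such controls $v_1,\dots,v_l$, a probability vector $(\theta_k)$ and $\varepsilon\in(0,1)$. Set $v=\sum\theta_kv_k$.

Divide $\mathbb R^d$ into periodic stripes of period $1/n$, with relative widths $1-\varepsilon,\varepsilon\theta_1,\dots,\varepsilon\theta_l$. Use $u^*,v_1,\dots,v_l$ on the respective stripes. The resulting controls converge weakly-$*$ to $u^*+\varepsilon(v-u^*)$. Their costs $I_0$ converge to $(1-\varepsilon)I_0(u^*)+\varepsilon\sum\theta_kI_0(v_k)$. Optimality and Theorem 2.1 give
$$0\le\frac{I(u^*+\varepsilon(v-u^*))-I(u^*)}\varepsilon+\sum_k\theta_k\big(I_0(v_k)-I_0(u^*)\big).\tag{3.9}$$
By Lemmas 3.1 and 3.2, some $p\in\mathcal A$ satisfies $\sum\theta_k\Gamma(p,v_k)\ge0$.

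It follows that the compact convex set
$$\{(\Gamma(p,v_1),\dots,\Gamma(p,v_l)):p\in\mathcal A\}$$
meets $[0,\infty)^l$. Otherwise, strict separation would give a probability vector whose product with every point of this set is negative.

The weakly compact sets $\{p\in\mathcal A:\Gamma(p,v)\ge0\}$ thus have the finite intersection property. Choose $p$ in their intersection. Let $v$ equal a rational $w\in[0,M_0]$ on an arbitrary compact subset of $\omega$, and equal $u^*$ elsewhere. We obtain
$$h(x,w)+w\Phi_p(x)\ge h(x,u^*(x))+u^*(x)\Phi_p(x)\quad\text{a.e. in }\omega.$$
Continuity in $w$ gives (3.5). ∎

Case (C) of Theorem 3.2 needs two more lemmas. Let $Y_t$ be the flow of $b=b^u$, and write $\hat g(t,y)=g(t,Y_t(y))$. The map $(t,y)\mapsto(t,Y_t(y))$ is bi-Lipschitz. The matrices $DY_t$ and their inverses are bounded and Lipschitz in $t$.

We use the following form of the intrinsic Harnack inequality of DiBenedetto, Gianazza and Vespri [10], [11, Chapter 5]. Let $m>1$, and let $\mathbf B$ be a bounded, measurable, uniformly elliptic matrix, not necessarily symmetric. Let $U\ge0$ be a bounded weak solution of
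$$\partial_tU=\nabla\cdot(U^{m-1}\mathbf B\nabla U)\tag{3.10}$$
in an open cylinder, with $U\in C_tL^2_{\rm loc}$ and $U^{(m+1)/2}\in L^2_tH^1_{\rm loc}$. Then $U$ has a continuous representative, and there are structural constants $c_*,C_*>0$ such that
$$U(t,y)\le C_*U(t+\tau,y).$$
This holds whenever $U(t,y)>0$ and the domain contains $[t-16\tau,t+16\tau]\times(y+[-4\varrho,4\varrho]^n)$, where $n$ is the space dimension and $\varrho^2=\tau\,(U(t,y)/c_*)^{m-1}$.

**Lemma 3.3.** *In case (C), for each compact interval $\mathcal T\subset(0,T)$ there are $\tau_0,C>0$ such that*
$$\hat a(t',y)\le C\hat a(t,y)\qquad\text{for }t\in\mathcal T,\quad t-\tau_0\le t'\le t,\quad y\in\mathbb R^d.$$

*Proof.* By Lemmas 2.2 and 2.3, $\rho^m\in L^2H^1$ and $\partial_t\rho\in L^2H^{-1}$. The chain rule for convex functionals [9, Lemme 3.3], applied in $H^{-1}$, shows that $\int\rho(t)^{m+1}$ is continuous. Together with weak continuity, this gives $\rho\in C([0,T];L^{m+1})$.

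The Jacobian $\Theta=\det DY_t=\exp\int_0^t\widehat{\nabla\cdot b}$ is bounded above and below. By (C), it is Lipschitz in $y$. Changing variables in the weak form of (1.1) shows that $U=\Theta\hat\rho$ satisfies
$$\partial_tU=\nabla\cdot\Big(\Theta(DY)^{-1}\big[\tfrac12q\nabla\beta(\rho)+\tfrac12\beta(\rho)\operatorname{div}q-cf(\rho)\big](t,Y_t(y))\Big).$$
By (H2)(b), the flux has the form $U^{m-1}(\mathbf a\nabla U+\mathbf vU)$, with $\mathbf a$ bounded and uniformly elliptic and $\mathbf v$ bounded.

We remove the lower order term by adding a variable $y_0\in(-1,1)$. The function $\exp(y_0)U(t,y)$ solves (3.10) with
$$\mathbf B=\exp\big(-(m-1)y_0\big)\begin{pmatrix}\mathbf a&\mathbf v\\0&\mu\exp(-y_0)\end{pmatrix}.$$
This matrix is uniformly elliptic when the constant $\mu$ is large. Apply the Harnack inequality at $y_0=0$. Since $U$ is bounded, the required cylinders fit for all sufficiently small $\tau$, uniformly in $y$. Finally, $\hat a\asymp U^{m-1}$. ∎

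**Lemma 3.4.** *In case (C), the functions $p_n$ converge weakly in $L^2H^1$ to a limit independent of the regularization.*

*Proof.* Fix $F\in L^2H^{-1}$, and solve $\partial_tz_n-\mathcal L_n^*z_n=F$, $z_n(0)=0$. We show that the limit of $z_n$ is unique, and then use duality.

*Step 1: the limit equation.* By (H2)(b), $\beta[r,r']\ge C^{-1}\beta'(r)$; it suffices to integrate over $0\le\theta\le\frac12$. Hence
$$a\le Ca_n,\qquad|e_n|\le Ca_n,\qquad|e|\le Ca.$$
By (2.1) and the equation, $z_n$ is bounded in $L^\infty H^{-1}\cap W^{1,2}H^{-2}$, and $\sqrt{a_n}z_n$ is bounded in $L^2(Q)$. Along a subsequence, $z_n\rightharpoonup z$, $z_n(T)\rightharpoonup z(T)$ in $H^{-1}$, and $\sqrt a\,z_n\rightharpoonup\zeta$. Here $\zeta=0$ on $\{a=0\}$, and
$$\int_0^T\langle z,\chi\rangle\,dt=\iint_Q\zeta\vartheta\qquad\text{if }\chi=\sqrt a\,\vartheta\in L^2H^1,\quad\vartheta\in L^2(Q).\tag{3.11}$$

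The ratios $(a_n-a)/\sqrt{a_n}$ and $(e_n-e)/\sqrt{a_n}$ tend to zero boundedly a.e. Moreover, $b_n\cdot\nabla\varphi\to b\cdot\nabla\varphi$ in $L^2H^1$ for test functions $\varphi$. Thus
$$\partial_tz+\nabla\cdot(bz)=-\nabla\cdot\Big(\frac e{\sqrt a}\zeta\Big)+\tfrac12\partial_{ij}(q_{ij}\sqrt a\,\zeta)+F,$$
where $e/\sqrt a=0$ on $\{a=0\}$.

From now on, let $(z,\zeta)$ denote the difference of two such limits, possibly from different regularizations. It satisfies (3.11) and the last equation with $F=0$. By (2.1), $\|z(t)\|_{H^{-1}}\to0$ as $t\to0$.

*Step 2: an equation along the flow.* Put $\phi=\Lambda^{-1}z\in L^\infty H^1$ and $E(t)=\langle z,\phi\rangle\asymp\|\phi\|_{H^1}^2$. The equation for $z$ reads
$$\partial_tz+\nabla\cdot(bz)=-\Lambda(\sqrt a\,\zeta)+g_0,\qquad\|g_0\|_{H^{-1}}\le C\|\zeta\|_{L^2}.$$
Polarizing (2.4) shows that the commutator $\mathcal C\phi=\nabla\cdot(b\Lambda\phi)-\Lambda(b\cdot\nabla\phi)$ is bounded from $H^1$ to $H^{-1}$. Spatial mollification of $z$ justifies the formula $\partial_t\phi=\Lambda^{-1}(\partial_tz-\dot\Lambda\phi)\in L^2(Q)$. Therefore $\partial_t\phi+b\cdot\nabla\phi=-\sqrt a\,\zeta+g$, with $g=\Lambda^{-1}(g_0-\mathcal C\phi-\dot\Lambda\phi)$. Equivalently,
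$$\partial_t\hat\phi=-\sqrt{\hat a}\,\hat\zeta+\hat g,\qquad\|\hat g\|_{H^1}\le C\big(\sqrt E+\|\zeta\|_{L^2}\big).$$

*Step 3: an energy inequality.* Let $0\le\psi\in C_c^\infty(0,T)$. For small $\tau>0$, define $\chi_\tau$ by
$$\hat\chi_\tau(t)=\frac{\psi(t)}\tau\int_{t-\tau}^t\sqrt{\hat a}\,\hat\zeta\,dt'=\psi(t)\Big[\frac{\hat\phi(t-\tau)-\hat\phi(t)}\tau+\frac1\tau\int_{t-\tau}^t\hat g\,dt'\Big].$$
The second expression shows that $\chi_\tau\in L^2H^1$. The first expression and Lemma 3.3 give $\chi_\tau=\sqrt a\,\vartheta_\tau$, where $\vartheta_\tau=0$ on $\{a=0\}$ and $|\hat\vartheta_\tau|\le C\tau^{-1}\int_{t-\tau}^t|\hat\zeta|$.

By Lebesgue differentiation and the maximal inequality in $t$, we have $\vartheta_\tau\to\psi\zeta$ in $L^2(Q)$. Hence (3.11) gives
$$\int_0^T\langle z,\chi_\tau\rangle\,dt\longrightarrow\iint_Q\psi\zeta^2.$$

Define scalar products on $H^1$ by $\mathfrak a_t(\hat\varphi_1,\hat\varphi_2)=\langle\Lambda_t\varphi_1,\varphi_2\rangle$. Their coefficients are $\Theta$ and $\frac12\Theta(DY)^{-1}\hat q(DY)^{-T}$, which are Lipschitz in $t$. Consequently
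$$\mathfrak a_t\big(\hat\phi(t),\hat\phi(t-\tau)-\hat\phi(t)\big)\le\tfrac12\big[(1+C\tau)E(t-\tau)-E(t)\big].$$
Insert the second expression for $\hat\chi_\tau$ into $\langle z,\chi_\tau\rangle=\mathfrak a_t(\hat\phi,\hat\chi_\tau)$, and let $\tau\to0$. We get
$$\iint_Q\psi\zeta^2\le\frac12\int_0^T\psi'E+C\int_0^T\psi\big(E+\sqrt E\,\|\zeta\|_{L^2}\big).$$
By Young's inequality, $E'\le CE$ in distributions. Since $E(0+)=0$, it follows that $z=0$.

*Step 4: duality.* We have shown that $z_n$ and $z_n(T)$ have weak limits independent of the regularization. Since $G\in L^2H^1$ and $G_T\in H^1$, identity (2.3) gives the same conclusion for $\int_0^T\langle F,p_n\rangle$. As $F$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 3.2.* In case (A), every $\chi\in L^2H^1$ is admissible in (3.3). Thus $\Lambda p\in L^2(Q)$, so $p\in\mathcal W$, and Lemma 2.1 gives uniqueness.

In case (B), $a=\kappa^2$. Let $(p,\pi)$ be the difference of two weak solutions. Take $\chi=(\kappa^2-\epsilon)_+\,p\,\mathbf 1_{(t,T)}$ in (3.3), and let $\epsilon\to0$. This gives
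$$\int_t^T\!\!\int p\sqrt a\,\pi=-\frac12\int_t^T\!\!\int\partial_j(\kappa^2q_{ij}p)\,\partial_ip.$$
Multiply the homogeneous form of (3.2) by $p$, and integrate by parts in the term containing $b$. Since $|e|+|\operatorname{div}(\kappa^2q)|\le C|\kappa|$, the other first order terms are absorbed by the diffusion. We obtain $\|p(t)\|_{L^2}^2\le C\int_t^T\|p\|_{L^2}^2$, and hence $p=0$.

By Lemmas 3.1 and 3.4, in all three cases every regularization has the same weak limit $p\in\mathcal A$. The regularizations $(u,\rho,\delta_n)$ show that $p^\delta\rightharpoonup p$, and Lemma 3.2 gives (3.6). If $u$ is optimal, (3.9) with $l=1$ gives $\Gamma(p,v)\ge0$ for every $v$ of finite cost. This implies (3.5) as before. ∎

## 4 A Mathematical Finance application

Let $d=1$ and let $\omega$ be bounded. An investor with wealth $x$ holds the amount $(Su)(x)$ in a risky asset. The convolution smooths the allocation across nearby wealth levels. With zero interest rate, the wealth satisfies
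$$dX_t=\mu(t)(Su)(X_t)\,dt+\nu(t)(Su)(X_t)\,dW_t,$$
where $\mu$ is bounded and Borel, and $\nu\in C^2([0,T])$ is positive. The volatility vanishes wherever nothing is invested, so the ellipticity hypothesis of [4] fails.

This is case (B), with $b=\mu s$, $\kappa=s$, $q=\nu^2$, $c=0$ and $f=0$. Assume (H3), $G\in L^2H^1$, $G_T\in H^1$, and $h(x,w)=\frac\alpha2w^2$ with $\alpha>0$. An optimal policy exists by Theorem 2.1. By Theorem 3.2, every optimal policy satisfies
$$u^*(x)=\min\{M_0,\max\{0,-\Phi_p(x)/\alpha\}\},$$
where $p$ is the unique weak adjoint state and
$$\Phi_p(x)=\iint_Q\Big[\mu K(x'-x)\rho^{u^*}-\nu^2\,\partial_{x'}\big(K(x'-x)(Su^*)\rho^{u^*}\big)\Big]\partial_{x'}p\,dx'\,dt.$$

The formula applies even to the fully degenerate policy $u=0$. Suppose that $\mu>0$, $K>0$, $G=0$, and $G_T'<0$ a.e. on $\{\rho_0>0\}$. For $u=0$ we have $\rho=\rho_0$ and $p=G_T$. Thus
$$\Phi_p(x)=\int_0^T\mu\,dt\int_{\mathbb R}K(x'-x)\rho_0(x')G_T'(x')\,dx'<0.$$
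Investing nothing is therefore never optimal, however large $\nu$ and $\alpha$ are.

Theorem 3.1 also allows the volatility to be multiplied by a crowding factor $\sqrt{\beta(\rho)/\rho}$, for any $\beta$ satisfying (H2)(a).

## 5 Final comments and further directions

In the degenerate case we require $G\in L^2H^1$ instead of $G\in L^2(Q)$. In Theorem 3.2, this spatial regularity cannot be lowered to $H^\sigma$ for any $\sigma<1$.

To see this, take $d=T=M_0=1$, $\omega=(0,1)$, $\kappa=c=0$, $b=s$, $\beta(r)=r$ and $G_T=0$. Let $0\le K\in C_c^\infty$ equal $1$ on $[-4,4]$. Choose $\theta\in(0,\frac12)$ with $\theta>\sigma-\frac12$, and put $\rho_0=(1-\theta)x^{-\theta}\mathbf 1_{(0,1)}$. Let $G$ equal $x_+^\theta$ for $x\le2$, with a smooth compactly supported continuation. Then $\rho_0\in L^2$ and $G\in H^\sigma$.

The constant control $\varepsilon$ produces the state $\rho_0(x-\varepsilon t)$. By Fatou's lemma,
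$$\liminf_{\varepsilon\downarrow0}\frac{I(\varepsilon)-I(0)}\varepsilon\ge\frac{\theta(1-\theta)}2\int_0^1\frac{dx}x=+\infty,$$
so there is no finite first variation. The same example works for the terminal cost.

For general $\beta$, Theorem 3.1 asserts the existence of a suitable adjoint state. We have not proved that it is unique, or that $I$ is differentiable. In case (C), the adjoint state is singled out as the vanishing viscosity limit, and uniqueness among all weak solutions is not claimed.

The degeneracy in (1.1) is scalar, since the matrix $q$ remains elliptic. Matrices that lose rank in only some directions would require another replacement for $\Lambda$. Fast diffusion and nonlinearities with corners, such as that of the Stefan problem, also lie outside (H2).
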